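# Counter-Free Weak Estimation of Continuous Distributions: The Optimal Steady-State Error with N Stored Samples is Θ(1/N)

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Stochastic Discretized Weak Estimator (SDWE) of Yazidi, Oommen, Horn and Granmo amounts to storing $N$ observations and letting each new observation overwrite a random one. Its steady-state error is of order $N^{-1/2}$. We ask how far this can be improved by changing only the choice of the value that is overwritten. The choice may depend on the rank of the new observation among the stored ones, but the estimator has no counter, no clock and no arithmetic.

We show that such a rule can reach the quantization limit up to a constant factor. For every $N\ge5$, we construct a rule whose stored values have mean Kolmogorov distance $O(1/N)$ from any unknown continuous distribution, from any initial state, after polynomially many independent observations. With no limit on the adaptation time, the least distance that can be guaranteed with arbitrarily high confidence lies between $1/N$ and $3/(2N)$ for every $N\ge3$. We also prove that, in this model, three stored values are necessary and sufficient to estimate a prescribed quantile with arbitrary accuracy. The gain is in accuracy per stored value: the new rules adapt much more slowly than the SDWE.

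Keywords: *Weak Estimators, Rank-driven Markov Chains, Quantile Estimation, Non-Stationary Environments*

## 1 Introduction

When the source of a data stream may switch, an estimator must be able to recover from whatever it has previously learned. The SDWE [13] does this with a very simple mechanism. It keeps a probability vector whose entries are multiples of $1/N$. On observing the symbol $i$, it moves mass $1/N$ from $j$ to $i$ with probability $p_j$. Equivalently, it stores $N$ symbols and overwrites a uniformly chosen one. The authors of [13] propose histograms as a way to treat general univariate distributions, and they leave better extensions for later work.

In its overwriting form the scheme needs no bins. It stores $N$ real values and reports their empirical distribution function $\hat F$. In the steady state these values are an independent sample from the true distribution $F$, so $\hat F(u)$ has variance $F(u)(1-F(u))/N$. Yet $N$ well-placed values would have error only $1/(2N)$ everywhere.

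It is not evident that a rule with no further memory can close any part of this gap. It cannot count how many observations have fallen below a stored value. It cannot move a value by a small step either, since it cannot tell whether a new observation is near or far. We show that the gap can nevertheless be closed up to a constant factor. The rule makes the stored values gather in tight clusters. Changes within a cluster supply the small steps, and the clusters drift to prescribed quantiles. We call this scheme the Clustered Weak Estimator (CWE).

## 2 Related Work and State-of-the-Art

The binomial SDWE is essentially the machine of Samaniego [12], and random overwriting also appears in biased reservoir sampling [1]. Leighton and Rivest [9] proved that every time-invariant probabilistic $n$-state estimator of a Bernoulli parameter has worst-case limiting mean squared error $\Omega(1/n)$. Deterministic machines attain the same order [2].

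The closest model to ours is that of the rank-driven Markov processes of Grinfeld, Knight and Wade [5]. There, the rank of the evicted value is drawn independently of the new observation. With one replacement per step, the number of stored values below a threshold is then an $(N+1)$-state Bernoulli estimator. By [9], such a rule has mean squared error $\Omega(1/N)$ at some threshold. We let the evicted rank depend on the rank of the newcomer. We know of no earlier rule of this kind that improves on the order $N^{-1/2}$.

Higher accuracy is available with other resources. Comparison-based selection and quantile summaries [4, 7, 11] keep counters or weights. The estimators in [6, 10] perform arithmetic on the values. Online thinning [3] lowers the discrepancy of a sample by using the positions of points from a known distribution. None of these resources is available here.

Two ingredients of our proofs come from earlier work. Evicting a fixed rank drives the other values to the ends of the interval, and this can be analyzed through threshold counts [5, Section 2]. Correcting a Lyapunov function by the solution of a Poisson equation is a standard method of stochastic approximation [8].

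### 2.1 Contributions of the Paper

The following results concern counter-free rank rules, with independent observations from a continuous distribution after the last switch.

- For $N\ge5$, the CWE lowers the steady-state mean squared error from order $1/N$ to order $1/N^2$, with polynomial adaptation time (Theorem 6). This order of error is optimal.
- For $N\ge3$, the least Kolmogorov distance attainable with arbitrarily high confidence lies in $[1/N,\,3/(2N)]$ (Theorems 1 and 5). The time bound for this upper estimate is exponential.
- A prescribed quantile can be learned to arbitrary accuracy if and only if $N\ge3$ (Theorem 2 and Corollary 1).

## 3 Distribution-Free and Stationary Properties of Rank Rules

The estimator stores $x_1\le\dots\le x_N$. A new observation falls in *gap* $i\in\{0,\dots,N\}$ if exactly $i$ stored values lie below it. A *rank rule* is a fixed nonnegative matrix $K$ whose row sums are at most one. An observation in gap $i$ replaces $x_j$ with probability $K(i,j)$, and is discarded with the remaining probability. The SDWE is the rule $K(i,j)=1/N$.

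We measure time from the last switch. Thus the initial state is arbitrary, and the observations are independent with a continuous distribution function $F$. Applying $F$ to all values almost surely preserves every gap index. We may therefore assume that the observations are uniform on $[0,1]$ and that the state lies in
$$\Delta_N=\{x:0\le x_1\le\dots\le x_N\le1\}.$$
In these coordinates, the Kolmogorov distance $\sup_u|\hat F(u)-F(u)|$ equals
$$D=\frac1{2N}+\max_j\Big|x_j-\frac{j-1/2}{N}\Big|. \tag{1}$$
In particular, $D\ge1/(2N)$ always.

By dominated convergence, the transition operator maps continuous functions on the compact set $\Delta_N$ to continuous functions. Hence the time-averaged laws of the chain have a weak limit point $\mu$, and $\mu$ is stationary. If a closed set $G$ has probability at least $1-\delta$ at all large times, then $\mu(G)\ge1-\delta$.

## 4 Limits of the Direct Estimators

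The direct approach is to keep one stored value near each desired quantile. We first show that this cannot work, which explains why the CWE uses clusters.

### 4.1 Definitions

A closed set $G\subseteq\Delta_N$ is *attainable* if, for every $\delta>0$, there are a rank rule and a time $T$ such that $\Pr[x(t)\in G]\ge1-\delta$ for every initial state and every $t\ge T$. Let
$$\varepsilon_N=\inf\{\varepsilon:\{D\le\varepsilon\}\text{ is attainable}\}.$$
A quantile $q\in(0,1)$ is *learnable with $N$ values* if, for every $\varepsilon>0$, the set $\{|x_j-q|\le\varepsilon\}$ is attainable for some $j$.

### 4.2 The Lower Bounds

**Theorem 1** *For every $N$, we have $\varepsilon_N\ge1/N$.*

**Proof:** Let $0<\varepsilon<1/N$, $\kappa=1/N-\varepsilon$ and $G=\{D\le\varepsilon\}$. By Eq. (1), a state is in $G$ exactly when $x_j\in[(j-1)/N+\kappa,\ j/N-\kappa]$ for all $j$. The interval $[0,1]\cap(i/N-\kappa,\ i/N+\kappa)$ has length at least $\kappa$. For every state in $G$, it lies in gap $i$ and contains no stored value. Accepting an observation from it therefore takes the chain out of $G$.

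Let $R$ be the largest row sum of $K$. We may assume $R>0$, since otherwise the chain never enters $G$ from outside. One step leaves $G$ with probability at least $\kappa R$, and enters $G$ with probability at most $R$. Every stationary law thus satisfies $\kappa\mu(G)\le1-\mu(G)$. So $\mu(G)\le1/(1+\kappa)$, and $G$ is not attainable. ∎

**Theorem 2** *No quantile $q\in(0,1)$ is learnable with one or two values.*

**Proof:** Suppose otherwise. By Section 3, there are an index $j$ and a sequence of rules with stationary laws $\mu$ under which $x_j\to q$ in probability. Let $a$ and $b$ be the sums of the first and last rows of $K$. We may assume that both are positive, because a rule with $a=0$ never leaves the all-one state, and a rule with $b=0$ never leaves the all-zero state.

For $N=1$, balancing the flow across $u$ gives
$$\frac{\mu(x_1\le u)}{\mu(x_1>u)}=\frac ab\cdot\frac u{1-u}.$$
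The ratio of these odds at two fixed points on either side of $q$ does not depend on the rule. This contradicts $x_1\to q$.

Now let $N=2$. By reflecting $[0,1]$, we may assume $x_2\to q$. Write $p=K(1,1)$ and $p'=K(1,2)$.

*Step 1: We may assume $p'\le\max(p,b)$.* If this holds along a subsequence, pass to it. Otherwise $p'>\max(p,b)$ eventually. Only observations in gap 2 can increase $x_2$. Balancing the flow of $x_2$ across any $u<q$ gives
$$p'\,E_\mu\big[(u-x_1)^+\,\mathbf 1\{x_2>u\}\big]\le b\,\mu(x_2\le u).$$
The expectation therefore tends to zero, and so $x_1\to q$ as well. A further reflection exchanges $p$ and $p'$ and replaces $q$ by $1-q$. This gives the required inequality, with $x_2$ still converging.

*Step 2: A stationary identity.* Regard $K(i,j)$ as rates in continuous time, and rescale time so that $b=1$. This preserves the stationary laws. The generator is $\mathcal L+P-\mathrm{Id}$, where $\mathcal L$ describes the moves caused by gaps 0 and 1. The kernel $P$ draws a uniform $y$. If $y>x_2$, it replaces $x_j$ by $y$ with probability $K(2,j)$, and otherwise it does nothing.

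Put $\sigma=(1-q)/4$ and $\theta=1-\sigma/2$. Fix a closed interval $J\subseteq[q-\sigma,q+\sigma]$, with $q$ in its interior, such that $J\cap\theta J=\emptyset$. Let $\tilde x(s)$ be the process with generator $\mathcal L$, and define
$$H(x)=\int_0^\infty e^{-s}\,{\Pr}_x[\tilde x_2(s)\notin J]\,ds .$$
Then
$$H-\mathcal LH=\mathbf 1\{x_2\notin J\}, \tag{2}$$
and stationarity gives
$$\mu(x_2\notin J)=\int PH\,d\mu. \tag{3}$$

*Step 3: Scaling.* Multiplying a state by $\theta$ multiplies gaps 0 and 1 by $\theta$. Hence the process started at $\theta x$ has the law of $\theta\tilde x(\theta s)$, where $\tilde x$ starts at $x$. Since $\theta\ge1/2$ and $J\cap\theta J=\emptyset$,
$$H(\theta x)\ge\int_0^\infty e^{-2s}\,{\Pr}_x[\tilde x_2(s)\in J]\,ds .$$
It follows that $H(x)+H(\theta x)\ge1/2$.

Call a nondegenerate rectangle $Z=[u_1,v_1]\times[u_2,v_2]\subseteq\Delta_2$ *wide* if $u_k\le(1-\sigma)v_k$ for $k=1,2$. The rectangle $Z'=[u_1/\theta,v_1]\times[u_2/\theta,v_2]$ has area at least $\sigma^2|Z|/4$, and both $Z'$ and $\theta Z'$ lie in $Z$. Integrating the last inequality over $Z'$ gives $(1+\theta^{-2})\int_ZH\ge|Z'|/2$. Thus the average of $H$ over any wide rectangle is at least $\sigma^2/40$.

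*Step 4: A uniform bound.* Let $I=[1-2\sigma,1]$ and $0\le v\le1-3\sigma$. We claim that
$$\int_IH(v,y)\,dy\ge c_q, \tag{4}$$
where $c_q>0$ depends only on $q$. Let
$$M=\max\{1,\ p,\ K(0,1)v,\ K(0,2)v\}.$$
By Step 1, the total jump rate of $\mathcal L$ is at most $4M$ at every state with $x_1\le v$. For $y\in I$, Eq. (2) gives the following bounds.

- If $M=1$, then $H(v,y)\ge1/5$, because $y\notin J$.
- If $M=p$, then $H(v,y)\ge\frac15\int_v^yH(z,y)\,dz$. Apply Step 3 to $[1-3\sigma,1-2\sigma]\times I$.
- If $M=K(0,1)v$, then $H(v,y)\ge\frac1{5v}\int_0^vH(z,y)\,dz$. Apply Step 3 to $[0,v]\times I$.
- If $M=K(0,2)v$, then two applications of Eq. (2) give
$$H(v,y)\ge\frac1{5v}\int_0^vH(z,v)\,dz\ge\frac1{25v^2}\int_0^v\!\!\int_0^zH(z',z)\,dz'\,dz.$$
Apply Step 3 to $[0,v/2]\times[v/2,v]$.

All three rectangles are wide, so Eq. (4) holds in every case.

If $x_2\in J$, both stored values are at most $q+\sigma=1-3\sigma$. Hence $PH(x)\ge c_q$ by Eq. (4). Now Eq. (3) gives $\mu(x_2\notin J)\ge c_q\,\mu(x_2\in J)$, which contradicts $x_2\to q$. ∎

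## 5 Design of the CWE for the Quantile Case

From here on, $c$ and $C$ denote positive absolute constants, which may change from line to line.

Fix $L\in\{1,2\}$, $n\ge2$ and targets $0=q_0<q_1<\dots<q_n=1$. Put $d_i=q_i-q_{i-1}$ and $d=\min_id_i$. We designate $n-1$ of the ranks as *markers*, with values $m_1\le\dots\le m_{n-1}$, and set $m_0=0$ and $m_n=1$. The other ranks are *helpers*. These roles belong to the ranks, so no labels are stored.

The *cell* $[m_{i-1},m_i]$ has $\ell_i$ lower helpers followed by $r_i$ upper helpers. We take $\ell_i=L$ for $i>1$ and $r_i=L$ for $i<n$. The numbers $\ell_1,r_n\in\{0,\dots,L\}$ are free. Thus
$$N=(2L+1)(n-1)+\ell_1+r_n, \tag{5}$$
and every $N\ge2L+1$ has this form.

The gap index of an observation determines its cell. When the observation falls in cell $i$, the CWE makes at most one of the following moves.

**(a)** With probability $1/4$, add it to the helpers of the cell and discard the $(\ell_i+1)$-th smallest of these $\ell_i+r_i+1$ values.

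**(b)** With probability $\eta$, let it replace a uniformly chosen helper of the cell.

**(c)** With probability $\gamma_i$, store it and evict $m_{i-1}$, provided $i>1$. With a further probability $\gamma_i$, store it and evict $m_i$, provided $i<n$.

Move (a) pulls the helpers towards the ends of their cell. Move (b) is a slow SDWE within the cell, and it keeps the helpers from collapsing onto the ends. Together, they hold the helpers at small distances *proportional to the length of the cell*. In move (c), the nearest value in the cell inherits the rank of the marker. A marker therefore takes small steps, and its drift into a cell is proportional to the square of the length of that cell. We shall choose $\gamma_i$ so that the drifts balance at the targets.

Assume $0<\eta\le1/4$, and put
$$\Lambda=\ln(1/\eta),\qquad \beta=\begin{cases}1/\Lambda&\text{if }L=1,\\ \eta\Lambda&\text{if }L=2.\end{cases}$$

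We first study one cell with fixed ends, rescaled to $[0,1]$. Suppose it has $L$ lower helpers and $h$ helpers in all, where $L\le h\le2L$. Let $z\in\Delta_h$ be their positions, and let $Q$ be the transition operator of moves (a) and (b). If the left marker were evicted, it would advance by $\xi=\min(U,z_1)$, with $U$ uniform. Let $f(z)=E[\xi]$ and $s(z)=E[\xi^2]$.

**Lemma 1** *There are numbers $A\ge c\eta$ and $0\le B\le C\beta A$, and functions $\varphi,\psi$ bounded in absolute value by $C\Lambda$, such that*
$$Q\varphi-\varphi=A-f,\qquad Q\psi-\psi=B-s.$$

**Proof:** For $0<w<1$, let $k_w(z)$ be the number of helpers in $[0,w]$. Under $Q$, this count is a birth-death chain on $\{0,\dots,h\}$, whose operator we call $Q_w$. Its up and down probabilities are
$$\lambda_k=w\Big[\tfrac14\mathbf 1\{k<L\}+\eta\big(1-\tfrac kh\big)\Big],\qquad \nu_k=(1-w)\Big[\tfrac14\mathbf 1\{k>L\}+\eta\tfrac kh\Big].$$
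Let $\pi_w$ be its stationary law. Since $\Pr[\xi>w]=(1-w)\mathbf 1\{k_w=0\}$, we have
$$f=\int_0^1(1-w)\mathbf 1\{k_w=0\}\,dw,\qquad s=\int_0^12w(1-w)\mathbf 1\{k_w=0\}\,dw.$$
Accordingly, define
$$A=\int_0^1(1-w)\pi_w(0)\,dw,\qquad B=\int_0^12w(1-w)\pi_w(0)\,dw. \tag{6}$$

Write $\tau=w/(1-w)$. The ratio $\pi_w(k+1)/\pi_w(k)=\lambda_k/\nu_{k+1}$ lies in $[\tau/(4\eta),\,2\tau/\eta]$ for $k<L$, and is at most $4\tau\eta$ for $k\ge L$. Consequently:

- $\pi_w(0)\le\min\{1,(4\eta/w)^L\}$ for all $w$;
- $\pi_w(0)\ge c$ for $w\le\eta$;
- $\pi_w(0)\ge\eta/(9w)$ if $L=1$ and $\eta\le w\le1/2$.

For $L=1$, these give $A\ge c\eta\Lambda$ and $B\le8\eta$. For $L=2$, they give $A\ge c\eta$ and $B\le C\eta^2\Lambda$. This proves the bounds on $A$ and $B$.

Next, define $\chi_w(0)=0$ and
$$\chi_w(k)-\chi_w(k+1)=\frac{\pi_w(0)\sum_{j>k}\pi_w(j)}{\pi_w(k)\lambda_k}\qquad(0\le k<h). \tag{7}$$
By detailed balance, $Q_w\chi_w-\chi_w=\pi_w(0)-\mathbf 1\{k=0\}$.

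The ratios $\lambda_k/\nu_{k+1}$ decrease with $k$, so $\pi_w$ is unimodal. Hence, for $j>k$,
$$\pi_w(0)\pi_w(j)\le\min\{\pi_w(0),\pi_w(j)\}\le\min\{\pi_w(k),\pi_w(k+1)\}.$$
As $h\le4$, the quantity in Eq. (7) is at most $4/\max(\lambda_k,\nu_{k+1})$. For both $k<L$ and $k\ge L$, this maximum is at least $(1-w)(w+\eta)/8$. Thus $(1-w)|\chi_w|\le C/(w+\eta)$. The functions
$$\varphi(z)=\int_0^1(1-w)\chi_w(k_w(z))\,dw,\qquad \psi(z)=\int_0^12w(1-w)\chi_w(k_w(z))\,dw$$
are therefore bounded by $C\Lambda$. They satisfy the required equations by Fubini's theorem. ∎

For each cell $i>1$, Lemma 1 provides functions $f_i^-,s_i^-,\varphi_i^-,\psi_i^-$ for the left marker. For each cell $i<n$, its mirror image provides $f_i^+,s_i^+,\varphi_i^+,\psi_i^+$ for the right marker. Moves (a) and (b) in an interior cell are symmetric under reflection, so each cell has a single pair of constants $A_i,B_i$. We complete the definition of the CWE by setting
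$$\gamma=\eta^3d^4,\qquad \gamma_i=\frac{\gamma}{A_id_i^2}. \tag{8}$$
Then $\Gamma=\max_i\gamma_i\le C\eta^2d^2$. Hence the CWE is a valid rank rule whenever $\eta\le\eta_0$, for a sufficiently small absolute constant $\eta_0$. None of its parameters depends on $F$.

Let $V=\sum_{i=1}^{n-1}(m_i-q_i)^2$. Let $Y$ be the sum of the distances from each lower helper to the left end of its cell and from each upper helper to the right end of its cell. The next two theorems control the markers and the helpers, and we prove them together.

**Theorem 3** *For $\eta\le\eta_0$, every initial state and every $t\ge0$, the CWE satisfies*
$$E[V(t)]\le Cn\big(\beta+e^{-\gamma t/n}\big).$$

**Theorem 4** *Under the same assumptions,*
$$E[Y(t)]\le C\big(\sqrt{n\eta}+e^{-\gamma t/n}\big).$$

**Proof:** Let $\mathcal D$ denote the expected one-step change of a function, given the current state. Put $e_i=m_i-q_i$, so that $e_0=e_n=0$, and put $g_i=m_i-m_{i-1}$. The functions attached to cell $i$ are evaluated at the rescaled positions of its helpers. If $g_i=0$, these positions can be chosen arbitrarily, since they will only occur in terms that have a factor $g_i$.

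An observation falls in cell $i$ with probability $g_i$, and only move (c) changes a marker. Therefore
$$\mathcal DV=\sum_{i>1}\gamma_ig_i^2\big(2e_{i-1}f_i^-+g_is_i^-\big)+\sum_{i<n}\gamma_ig_i^2\big(-2e_if_i^++g_is_i^+\big). \tag{9}$$
To remove the dependence on the helpers, let $W=V+\Phi$, where
$$\Phi=\sum_{i>1}\gamma_ig_i\big(2e_{i-1}\varphi_i^-+g_i\psi_i^-\big)+\sum_{i<n}\gamma_ig_i\big(-2e_i\varphi_i^++g_i\psi_i^+\big).$$
Since $\sum_ig_i=1$, we have $|\Phi|\le C\Gamma\Lambda\le C\beta$.

Moves (a) and (b) in cell $i$ leave all markers and all other cells unchanged. Their contribution to the drift of a function of that cell's helpers is given by $g_i(Q-\mathrm{Id})$. By Lemma 1, adding their contribution to $\mathcal D\Phi$ to Eq. (9) replaces every $f_i^\pm$ by $A_i$ and every $s_i^\pm$ by $B_i$.

Move (c) has total probability at most $2\Gamma$. Its contribution to $\mathcal D\Phi$ is thus at most
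$$C\Gamma^2\Lambda\le C\gamma\eta\Lambda\le C\gamma\beta.$$

Write $y_i=g_i/d_i$, so that $e_i-e_{i-1}=d_i(y_i-1)$. Using Eq. (8) and $B_i\le C\beta A_i$, we obtain
$$\mathcal DW\le-2\gamma S+C\gamma\beta\sum_id_iy_i^3+C\gamma\beta,\qquad S=\sum_id_iy_i^2(y_i-1). \tag{10}$$
Because $\sum_id_i(y_i-1)=0$ and $\sum_id_i=1$, the Cauchy–Schwarz inequality gives
$$S=\sum_id_i(y_i-1)^2(y_i+1)\ge\Big(\sum_id_i|y_i-1|\Big)^2\ge\max_ie_i^2\ge\frac Vn.$$
Also, $y^3\le2y^2(y-1)+2$ for $y\ge0$, so $\sum_id_iy_i^3\le2S+2$. Since $\beta\to0$ as $\eta\to0$, for small enough $\eta_0$ Eq. (10) yields
$$\mathcal DW\le-\gamma S+C\gamma\beta\le-\frac\gamma nW+C\gamma\beta.$$
Iterating this inequality, with $V(0)\le n$ and $|W-V|\le C\beta$, proves Theorem 3.

For Theorem 4, divide the helpers into at most $2n$ groups, namely the lower and the upper helpers of each cell. Let $\rho$ be the contribution of one group to $Y$. Move (a) retains the $\ell_i$ lowest and the $r_i$ highest values, so it never increases $\rho$.

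The farthest member of the group is at distance at least $\rho/2$ from its end of the cell. With probability $\rho/16$, the observation falls in the cell within $\rho/4$ of that end and move (a) is made. This lowers $\rho$ by at least $\rho/4$. Moves (b) and (c) have total probability at most $C\eta$, and $0\le Y\le4$ always. Hence
$$\mathcal DY\le-\frac1{64}\sum\rho^2+C\eta\le-\frac{Y^2}{128n}+C\eta\le-\frac{\sqrt{\eta/n}}{64}\,Y+C\eta,$$
where the last step uses $Y^2\ge2\sqrt{n\eta}\,Y-n\eta$. Since $\sqrt{\eta/n}/64\ge\gamma/n$, iteration proves Theorem 4. ∎

**Corollary 1** *A quantile $q\in(0,1)$ is learnable with $N$ values if and only if $N\ge3$.*

**Proof:** Necessity is Theorem 2. For sufficiency, write $N$ as in Eq. (5) with $L=1$, and choose targets with $q_1=q$. Since $\beta\to0$ as $\eta\to0$, Theorem 3 and Markov's inequality show that $\{|m_1-q|\le\varepsilon\}$ is attainable for every $\varepsilon>0$. ∎

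## 6 The Estimator for Continuous Distributions

To estimate the whole distribution, we space the targets evenly and report the empirical distribution of all $N$ stored values. Clusters of three give the better constant, and clusters of five give polynomial adaptation time.

**Theorem 5** *Let $N\ge3$ and $0<\alpha\le1$. There is a rank rule such that, for every continuous $F$, every initial state and every $t\ge\exp(CN^3/\alpha^2)$,*
$$E\Big[\Big(D(t)-\frac3{2N}\Big)^+\Big]\le\frac\alpha N.$$
*Consequently, $1/N\le\varepsilon_N\le3/(2N)$.*

**Theorem 6** *Let $N\ge5$ and $0<\alpha\le1$. There is a rank rule such that, for every continuous $F$, every initial state and every $t\ge CN^{14}\alpha^{-6}\ln^4(N/\alpha)$,*
$$E\Big[\Big(D(t)-\frac5{2N}\Big)^+\Big]\le\frac\alpha N\qquad\text{and}\qquad E[D(t)^2]\le\frac C{N^2}.$$

**Proof:** Take $L=1$ for Theorem 5 and $L=2$ for Theorem 6, and write $N$ as in Eq. (5). For $1\le i<n$, marker $i$ has rank $j_i=\ell_1+(2L+1)i-L$. Choose $q_i=(j_i-1/2)/N$. Then $n\le N$ and $1/N\le d_i\le5/N$ for all $i$.

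A helper attached to a marker is at most $L$ ranks from that marker. A helper attached to $0$ or $1$ is among the $L$ lowest or the $L$ highest ranks, respectively. In either case, it lies within distance $Y$ of the point to which it is attached. By Eq. (1),
$$D\le\frac{2L+1}{2N}+\sqrt V+Y.$$
We have $\eta\le\beta$ and $\gamma/n\ge\eta^3/N^5$. Theorems 3 and 4 therefore give
$$\sqrt{E[V(t)]}+E[Y(t)]\le C\sqrt{N\big(\beta+e^{-\eta^3t/N^5}\big)}.$$
The right-hand side is at most $\alpha/N$ as soon as
$$\beta\le c\alpha^2/N^3\qquad\text{and}\qquad t\ge CN^5\eta^{-3}\ln(N/\alpha).$$
For $L=1$, take $\eta=\exp(-CN^3/\alpha^2)$. For $L=2$, take $\eta=c\alpha^2/(N^3\ln(N/\alpha))$. These choices give the stated times and the first inequality in each theorem.

As $\alpha$ is arbitrary, Markov's inequality gives $\varepsilon_N\le3/(2N)$. The lower bound on $\varepsilon_N$ is Theorem 1.

Finally, if rank $j$ belongs to cell $i$, then $x_j\in[m_{i-1},m_i]$ and $(j-1/2)/N\in[q_{i-1},q_i]$. Thus $D\le6/N+\sqrt V$, and the bound on $E[D(t)^2]$ follows. ∎

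**Remarks:**

- Like the SDWE, the CWE inserts at most one value and deletes at most one value per step. Locating the gap takes $O(\log N)$ comparisons. The evicted value is at most five ranks away, so only $O(1)$ entries of a sorted array change.

- Multinomial data can be handled by adding an independent uniform number in $(0,1)$ to each integer symbol. The estimate then lies on the grid used in [13] and changes in at most two coordinates per step. Each coordinate has error at most $2D$, whatever the size of the alphabet. The added numbers are part of the stored values, so this is not a finite-state machine and does not conflict with [9].

- Some loss of speed is unavoidable. The SDWE renews all its values in $O(N\log N)$ steps on average. Any estimator with error $O(1/N)$ needs $\Omega(N^2)$ observations after a switch, because it can distinguish two coins whose biases are near $1/2$ and differ by order $1/N$. We do not claim that the exponent 14 is optimal.

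## 7 Conclusion

The order $N^{-1/2}$ of the error of the SDWE is not forced by its lack of counters, or by its single replacement per step. When the evicted rank may depend on the rank of the new observation, the optimal steady-state Kolmogorov error for continuous distributions is $\Theta(1/N)$. For a single quantile, arbitrary accuracy becomes possible at exactly three stored values.

Three questions remain open. The first is the exact value of $N\varepsilon_N$, which we have placed in $[1,3/2]$ for $N\ge3$. The second is whether a rank rule can reach error $O(1/N)$ in nearly $N^2$ steps. The third is whether three or four values can learn a quantile in time polynomial in the inverse accuracy, as five values do by Theorem 3.
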